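# Tight integrality ratio for Group Steiner Trees in tree networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the integrality ratio of the flow-based relaxation of the Group Steiner Tree problem when the input graph is a tree. Let $n$ be the number of vertices, $k$ the number of groups and $N$ the largest group size. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang constructed trees with ratio $\Omega(\log^2 k)$, which in the other parameters is $\Omega(\log N\log k/\log\log N)$ and $\Omega(\log^2 n/(\log\log n)^2)$. We remove the $\log\log$ factors by analyzing a random instance of Feige, whose analysis they left open. More generally, for all $n,N,k\ge2$ the worst ratio over trees is
$$\Theta\Big(\log k\cdot\log\Big(1+\frac{\min\{n,N,k\}}{\log k}\Big)\Big).$$
In particular, it is $O(\log^2k)$ on every tree.

We also find the leading constant in two cases. On $c$-Hierarchically Well-Separated Trees whose groups consist of leaves, with $c\ge2$ a fixed integer, the worst ratio is $\big(\frac{c-1}{8c\ln c}+o(1)\big)\ln^2k$. On arbitrary trees with $N=k^{o(1)}$ and $N/\log k\to\infty$, it is $(\frac14+o(1))\ln k\cdot\log_2(N/\ln k)$. Finally, we transfer the $\Omega(\log^2n)$ lower bound to unit-weight trees and to the two-dimensional grid.

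**Keywords and phrases.** Group Steiner Tree, flow-based relaxation, integrality ratio, randomized rounding, branching processes.

## 1 Introduction

On trees, the flow-based relaxation of Group-Steiner-Tree is known to lose a factor of about log squared, but the upper bound of [GKR00] and the lower bound of [HKK+07] do not meet. We close this gap for all values of the number of vertices, the number of groups and the group size. For the class of trees used in [HKK+07], we determine the ratio up to a factor $1+o(1)$. Throughout, $\log$ is to base 2.

**(a). The Group Steiner Tree problem on trees.** An instance consists of an $n$-vertex undirected graph with nonnegative edge weights, a root $r$, and $k$ nonempty vertex sets, called groups, each of size at most $N$. A solution is a subtree that contains $r$ and meets every group, and OPT is the least weight of a solution. The relaxation buys fractional edge capacities under which each group, on its own, can receive a unit flow from $r$. We write LP for its value. The integrality ratio of an instance with $\mathrm{OPT}>0$ is $\mathrm{OPT}/\mathrm{LP}$.

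We use Bartal's trees [Bar96] in the form adopted in [HKK+07].

**Definition 1.1.** *For $c>1$, a $c$-Hierarchically Well-Separated Tree ($c$-HST) is a rooted tree whose leaves all have the same depth and in which, up to a common scaling, every edge between depths $i-1$ and $i$ has weight $c^{-i}$.*

Garg, Konjevod and Ravi [GKR00] proved that the ratio on trees is $O(\log N\log k)$. Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [HKK+07, Theorem 2.8] gave 2-HSTs with ratio $\Omega(\log^2k)$. Their paper also contains an $O(\log^2k)$ upper bound for HSTs, obtained with Gupta and Ravi. Their instances have logarithmic degree, and so give only $\Omega(\log N\log k/\log\log N)$ and $\Omega(\log^2n/(\log\log n)^2)$. They asked whether the bound of [GKR00] is tight, and pointed to a constant-degree instance that Feige had proposed around 1998.

We prove that Feige's instance has ratio $\Omega(\log N\log k)=\Omega(\log^2n)$ with high probability. We then determine the worst case. Let $\Gamma(n,N,k)$ be the supremum of the ratio over trees with at most $n$ vertices and at most $k$ groups, each of size at most $N$. We allow $n=\infty$. Let $\Gamma_c(k)$ be the supremum over $c$-HSTs with at most $k$ groups, all consisting of leaves. Our main result, Theorem 3.8, has three parts.

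1. For all $n,N,k\ge2$, with $m=\min\{n,N,k\}$, we have $\Gamma(n,N,k)=\Theta(\log k\cdot\log(1+m/\log k))$.
2. If $k\to\infty$, $N=k^{o(1)}$ and $N/\log k\to\infty$, then $\Gamma(\infty,N,k)=(\frac14+o(1))\ln k\cdot\log(N/\ln k)$.
3. For every fixed integer $c\ge2$, we have $\Gamma_c(k)=\big(\frac{c-1}{8c\ln c}+o(1)\big)\ln^2k$.

The lower bounds keep the plan of [HKK+07]: estimate the probability that a fixed light subtree misses a random group, and take a union bound. Our estimate is modeled on the relation between percolation on trees and electrical conductance, found by Lyons [Lyo92] and sharpened by Marchal [Mar98], and on the Nash-Williams inequality (see [LP16]). For independent branching it is essentially a consequence of that theory. The new ingredient is an inequality for the correlated branching in Feige's instance.

The upper bounds use a sharper analysis of the rounding of [GKR00], and two dependent rounding procedures. Two of these analyses track the reciprocal of a survival probability, as in the classical proof of Kolmogorov's estimate for critical branching processes.

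**(b). General graphs and the Directed Steiner Tree problem.** Tree embeddings [FRT04] extend the bound of [GKR00] to all graphs at the price of a factor $O(\log n)$. Recent algorithms avoid this loss [CZ26, HY26, BN26], and reach approximation ratio $O(\log\min\{n,k\}\log k)$. Their guarantees are relative to OPT, so they do not bound the integrality ratio considered here. No polynomial-time algorithm achieves $\log^{2-\epsilon}k$, for fixed $\epsilon>0$, unless NP has quasi-polynomial Las Vegas algorithms [HK03].

Our upper bounds apply only to trees. Our lower bound also gives $\Omega(\log^2n)$ on the two-dimensional grid, a partial answer to a question posed in [HKK+07] together with Bartal. For Directed-Steiner-Tree, Li and Laekhanukit [LL22] have proved a polynomial integrality ratio, which we do not improve.

**Organization.** Section 2 contains the lower bounds. Section 3 contains the matching upper bounds and ends with the main theorem. Section 4 lists what remains open.

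## 2 Lower bounds on the integrality ratio

We define two random constructions in Section 2.1 and give their fractional solutions in Section 2.2. Section 2.3 treats integral solutions and settles Feige's instance. Sections 2.4–2.6 prove the three lower bounds of the main theorem. Section 2.7 deals with unit weights and grids.

### 2.1 The relaxation and the instances

By max-flow min-cut, the relaxation can be written as follows, where $\delta(U)$ is the set of edges leaving $U$.
$$\begin{array}{ll}\text{Minimize}&\sum_e w_ex_e\\ \text{subject to}&\sum_{e\in\delta(U)}x_e\ge1\quad\text{whenever } r\in U \text{ and } U \text{ is disjoint from some group},\\ &0\le x_e\le1\quad\text{for every edge } e.\end{array}\tag{1}$$

Let $\mathbb T_{d,H}$ be the complete $d$-ary tree of height $H$. The *level* of a vertex is its depth, and the level of an edge is that of its lower end. In this section "leaf" always means a leaf of the whole tree.

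A *branching rule* is a random set $I\subseteq\{1,\dots,d\}$ that contains each index with the same probability $p$. We give level-$i$ edges weight $p^i$. From a vertex $v$ we grow a random subtree $B_v$: it contains $v$, and each of its non-leaf vertices adds the children indexed by an independent copy of $I$. A *random group* is the set of leaves in $B_r$. An instance has $k$ independent random groups. We use two rules.

* The *pair rule* has $d\ge4$ and takes $I$ to be a uniformly random two-element set, so $p=2/d$.
* The *independent rule* includes each index independently with probability $p=1/c$, for an integer $c\ge2$. The case $c=2$ is the construction of [HKK+07].

**Parameters and notation.** We attach two numbers to each rule:
$$(\alpha,\beta)=\Big(\frac{d-2}{d-1},\frac d{2d-1}\Big)\ \text{ for the pair rule},\qquad(\alpha,\beta)=(1-p,0)\ \text{ for the independent rule}.$$
In both cases $0\le\beta<\alpha<1$, and we put $\rho=(\alpha-\beta)/2$. For $q\in[0,1]$ define the decreasing functions
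$$\psi_s(q)=\frac{1-q^s}s\quad(s>0),\qquad\psi_0(q)=-\ln q.$$
The binomial series gives
$$\psi_\alpha(1-u)\ge u+\tfrac{1-\alpha}2u^2\qquad(0\le u\le1).\tag{2}$$

**Feige's instance.** This is the pair rule with $d=4$ and $k=2^H$ (see [HKK+07, Section 2.1]). With the weights above it is a 2-HST, and it has $N=k$ and $n=\Theta(k^2)$.

**Overview of the analysis.** Let $q$ be the probability that a fixed subtree misses a random group. We show that $\psi_\beta(q)$ at a vertex is at most $p$ times the sum of the values $\psi_\alpha(q)$ at its children. Changing the exponent back from $\beta$ to $\alpha$ adds at least $\rho$ to the reciprocal, like a resistor in series. Over $H$ levels this gains a factor of order $H^2$. Under the pair rule $q$ can be zero, so bounding $-\ln q$ needs a further step. On a few top levels we let the exponent decrease geometrically, which brings $\psi_s$ close to $-\ln$.

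### 2.2 The fractional solution

**Lemma 2.1.** *(i) Under the pair rule, (1) always has a feasible solution to which every level contributes 1.*

*(ii) Under the independent rule with $c$ fixed, $H=\lfloor\frac12\log_ck\rfloor$ and $d=H^6$, with probability $1-o(1)$ all groups are nonempty and $\mathrm{LP}\le(1+o(1))H$.*

*Proof.* For each group, send a unit flow down its subtree $B_r$, splitting evenly at each vertex. In case (i), capacity $2^{-i}$ on level $i$ suffices, and that level costs $d^ip^i2^{-i}=1$.

In case (ii), draw a copy of $I$ for every group and every non-leaf vertex. There are at most $kd^H=e^{O(H\log H)}$ copies. By a Chernoff bound, each has size below $(1-H^{-2})pd$ with probability at most $e^{-pH^2/2}$. So with probability $1-o(1)$ none is that small. Capacity $((1-H^{-2})pd)^{-i}$ on level $i$ then suffices, and the level costs $(1-H^{-2})^{-i}=1+o(1)$. □

### 2.3 The integral solution

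Fix a subtree $S$ containing $r$. Let $q_v$ be the probability that $B_v$ and $S$ share no leaf. Let $W_v$ be the expected number of vertices they share. If $v$ has children $u_1,\dots,u_d$, then
$$q_v=\mathbb E\prod_{i\in I}q_{u_i},\qquad W_v=\mathbf 1[v\in S]+p\sum_iW_{u_i}.\tag{3}$$
Let $w_{\ge t}(S)$ be the weight of the edges of $S$ on levels $t,\dots,H$. Unfolding (3) gives
$$p^t\sum_{v\text{ on level }t}W_v=w_{\ge t}(S)\qquad(1\le t\le H).\tag{4}$$
In particular $W_r=1+w(S)$. All our lower bounds rest on the next lemma.

**Lemma 2.2.** *Under either rule, every vertex $v$ on level $H-h$ satisfies*
$$\psi_\alpha(q_v)\le\frac{W_v}{\rho(h+1)^2}.$$

#### 2.3.1 Bounding $q_v$

We need two inequalities.

**Proposition 2.3.** *Under either rule, let $z\in[0,1]^d$, $q=\mathbb E\prod_{i\in I}z_i$ and $0<s\le1$. Then*
$$\psi_{s\beta}(q)\le p\sum_i\psi_{s\alpha}(z_i).$$

*Proof.* We have $\psi_{s\gamma}(q)=\psi_\gamma(q^s)/s$ for all $\gamma\ge0$, and $q^s\ge\mathbb E\prod_{i\in I}z_i^s$ by concavity. So it is enough to treat $s=1$.

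For the independent rule, $q=\prod_i(1-p+pz_i)$. Since $1-p+pt\ge t^p$,
$$-\ln(1-p+pz_i)=\int_{z_i}^1\frac{p\,dt}{1-p+pt}\le p\int_{z_i}^1t^{-p}\,dt=p\,\psi_{1-p}(z_i).$$
Summing over $i$ proves the claim.

For the pair rule, put
$$a=\frac1d\sum_i(1-z_i),\qquad b=\frac1d\sum_i(1-z_i)^2,\qquad M=2a+\frac b{d-1}.$$
By (2), $M\le p\sum_i\psi_\alpha(z_i)$, so it suffices to show $\psi_\beta(q)\le M$. If $\beta M\ge1$, this follows from $\psi_\beta\le1/\beta$. Assume $\beta M<1$. Expanding the product gives
$$q=1-2a+\frac{da^2-b}{d-1}=1-M+\frac d{d-1}a^2.$$
From $b\le a$ we get $a\ge\frac{d-1}{2d-1}M$, and hence $\frac d{d-1}a^2\ge\beta(1-\beta)M^2$. Therefore
$$q\ge(1-\beta M)\big(1-(1-\beta)M\big)\ge(1-\beta M)^{1/\beta}.$$
The last step is Bernoulli's inequality with exponent $(1-\beta)/\beta\in(0,1)$. Rearranging gives $\psi_\beta(q)\le M$. □

**Proposition 2.4.** *Let $0\le q<1$, with $q>0$ if $\beta=0$. Then $1/\psi_\alpha(q)\ge1/\psi_\beta(q)+\rho$.*

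*Proof.* For $q=0$ this reads $\alpha\ge\beta+\rho$. For $q=e^{-y}$ and $s\ge0$,
$$\frac1{\psi_s(q)}=\frac s2+\frac{\chi(sy/2)}y,$$
where $\chi(u)=u\coth u$ and $\chi(0)=1$. The claim follows because $\chi$ is increasing on $[0,\infty)$. □

*Proof of Lemma 2.2.* We use induction on $h$. We may assume $q_v<1$, which forces $v\in S$. For $h=0$ the claim is $1/\alpha\le1/\rho$.

For $h\ge1$, Proposition 2.3, equation (3) and the induction hypothesis give
$$0<\psi_\beta(q_v)\le\frac{W_v-1}{\rho h^2}.$$
In particular $W_v>1$, and $q_v>0$ if $\beta=0$. By Proposition 2.4 and the Cauchy–Schwarz inequality,
$$\frac1{\psi_\alpha(q_v)}\ge\rho\Big(\frac{h^2}{W_v-1}+1\Big)\ge\frac{\rho(h+1)^2}{W_v}.\qquad\square$$

#### 2.3.2 Bounding the weight of an integral solution

For the pair rule, put $\theta=\beta/\alpha\in(\frac12,1)$.

**Lemma 2.5.** *Consider the pair rule. Let $1\le t\le H$, $0<\epsilon<1$ and $\mu>0$ satisfy $\theta^t\mu\le\epsilon$. Except with probability at most $\exp(d^H-ke^{-\mu/(1-\epsilon)})$, every solution $S$ has*
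$$w_{\ge t}(S)>\rho(H-t+1)^2\mu.$$

*Proof.* Fix a subtree $S\ni r$ that violates the inequality, and let $\sigma=\alpha\theta^t$. For $j=0,\dots,t-1$, apply Proposition 2.3 with $s=\theta^j$ at the vertices of level $t-1-j$. Then apply Lemma 2.2 and (4). This gives
$$\psi_\sigma(q_r)\le p^t\sum_{v\text{ on level }t}\psi_\alpha(q_v)\le\frac{w_{\ge t}(S)}{\rho(H-t+1)^2}\le\mu.$$
Since $\sigma\mu\le\epsilon$, we obtain $q_r\ge(1-\sigma\mu)^{1/\sigma}\ge e^{-\mu/(1-\epsilon)}$. The probability that $S$ meets all $k$ groups is at most $e^{-kq_r}$. This event depends on $S$ only through its set of leaves, and there are at most $2^{d^H}$ such sets. □

**Theorem 2.6.** *Fix $d\ge4$, and take the pair rule with $k=2^H$. With probability $1-o(1)$ as $H\to\infty$, we have $\mathrm{LP}\le H$ and $\mathrm{OPT}=\Omega(H^3)$, with a constant depending on $d$. In particular, with probability $1-o(1)$ Feige's instance has integrality ratio $\Omega(\log N\log k)=\Omega(\log^2n)$.*

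*Proof.* Lemma 2.1 bounds LP. Let $H'=\lfloor H/(2\log d)\rfloor$, so that $d^{H'}\le\sqrt k$. The level-$H'$ vertices of the $k$ random subtrees form $k$ independent random groups of $\mathbb T_{d,H'}$, and the top $H'$ levels of any solution meet all of them.

Apply Lemma 2.5 to this smaller instance with $\epsilon=\frac12$, $\mu=\frac18\ln k$ and $t=\lceil\ln\ln k/\ln(1/\theta)\rceil=O(\log H)$. Except with probability $\exp(k^{1/2}-k^{3/4})$, we get $\mathrm{OPT}>\rho(H'-t+1)^2\mu=\Omega(H^3)$. □

### 2.4 Integrality ratio for $c$-HSTs

**Theorem 2.7.** *For every fixed integer $c\ge2$, $\Gamma_c(k)\ge\big(\frac{c-1}{8c\ln c}-o(1)\big)\ln^2k$.*

*Proof.* Take the instance of Lemma 2.1(ii), for which $\rho=\frac{c-1}{2c}$. For a fixed subtree $S\ni r$, Proposition 2.3 at the root, Lemma 2.2 and (4) give
$$-\ln q_r\le\frac{w(S)}{\rho H^2}.$$
Fix $0<\epsilon<\frac12$ and let $W=(\frac12-\epsilon)\rho H^2\ln k$. A subtree of weight at most $W$ meets all groups with probability at most $\exp(-k^{1/2+\epsilon})$. It contains at most $Wc^H\le W\sqrt k$ leaves, so the number of possible leaf sets is at most
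$$(d^H+1)^{W\sqrt k}=\exp\big(O(\sqrt k\log^5k)\big).$$
Hence with probability $1-o(1)$ we have both $\mathrm{OPT}>W$ and $\mathrm{LP}\le(1+o(1))H$. The ratio is then at least $(1-2\epsilon-o(1))\rho\ln^2k/(4\ln c)$. Let $\epsilon\to0$. □

### 2.5 Integrality ratio for small groups

**Theorem 2.8.** *If $k\to\infty$, $N=k^{o(1)}$ and $N/\log k\to\infty$, then $\Gamma(\infty,N,k)\ge(\frac14-o(1))\ln k\cdot\log(N/\ln k)$.*

*Proof.* Put $\Lambda=\log(N/\ln k)$, so $\Lambda\to\infty$ and $\Lambda=o(\log k)$. Use the pair rule with $H=\lfloor\log N\rfloor$ and $d=\lceil(\log k)/H\rceil$. Groups have size $2^H\le N$. Since $d\to\infty$, we have $\rho\to\frac14$ and $2\theta=1+O(1/d)$. Also $H\log d\le\frac{\log d}{d-1}\log k$, so $d^H=k^{o(1)}$.

Let $\eta=H\log(2\theta)=O(H^2/\log k)$. As $H\le\Lambda+\log\ln k$, we have $\eta=o(\Lambda)$. Fix $0<\epsilon<1$ and set
$$t=\lceil\log\ln k+\eta+\log(1/\epsilon)\rceil,\qquad\mu=(1-\epsilon)^2\ln k.$$
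Then $H-t=(1-o(1))\Lambda$. For large $k$ we therefore have $t\le H$ and $\theta^t\le2^{\eta-t}\le\epsilon/\ln k$. So Lemma 2.5 applies, with failure probability at most $\exp(k^{o(1)}-k^\epsilon)<1$.

Choose groups for which its conclusion holds, and change the weights on levels $1,\dots,t-1$ to zero. Now $\mathrm{LP}\le H-t+1$ and $\mathrm{OPT}>\rho(H-t+1)^2\mu$. The ratio is at least $(\frac14-o(1))(1-\epsilon)^2\Lambda\ln k$. Let $\epsilon\to0$. □

### 2.6 Integrality ratio for all values of the parameters

**Theorem 2.9.** *For all $n,N,k\ge2$ and $m=\min\{n,N,k\}$, we have $\Gamma(n,N,k)=\Omega(\log k\cdot\log(1+m/\log k))$.*

*Proof.* Let $D=\lfloor\min\{m,\log k\}/8\rfloor$. If $D=0$, the expression in the theorem is $O(1)$, and $\Gamma\ge1$ suffices. Otherwise let $H\ge0$ be the largest integer with $4D\cdot16^H\le m$.

Take $2D$ copies of $\mathbb T_{4,H}$ with the pair rule, and join their roots to a new root by edges of weight 1. To form a group, choose $D$ copies uniformly at random and take the union of one random group from each. There are at most $4D\cdot4^H\le m$ vertices, so the limits $n$ and $N$ are respected. Give capacity $1/D$ to the new edges and $2^{-i}/D$ to level $i$ of each copy. This is feasible and shows $\mathrm{LP}\le2(H+1)$.

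Fix a rooted subtree $S$ of weight at most $\rho D(H+1)^2/2$. Its weight in the copy with root $v$, including the new edge, is $W_v$. So some $D$ copies have $W_v\le\rho(H+1)^2/2$. By (2) and Lemma 2.2, each of these has $1-q_v\le\psi_\alpha(q_v)\le\frac12$. Thus a group misses $S$ with probability at least $\binom{2D}D^{-1}2^{-D}\ge8^{-D}$.

The number of leaves is $2D\cdot4^H\le D\sqrt k\le k8^{-D}$, where we used $16^D\le\sqrt k$. By a union bound over leaf sets, with positive probability no such $S$ meets all $k$ independent groups. The ratio is then at least $\rho D(H+1)/4$.

If $m\ge\log k$, then $D=\Omega(\log k)$ and $16^{H+1}>m/(4D)\ge1+m/\log k$, which gives the theorem. If $m<\log k$, then $D=\Omega(m)$, while the expression in the theorem is $O(m)$. □

### 2.7 Integrality ratio for unit-weight trees and grids

**Corollary 2.10.** *There are instances with at most $n$ groups and integrality ratio $\Omega(\log^2n)$ on unit-weight trees, and on the unit-weight $\sqrt n\times\sqrt n$ grid.*

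*Proof.* For trees we use the subdivision of [HKK+07, Section 2.4]. Turn each level-$i$ edge of Feige's instance into $2^{H-i}$ unit edges. This multiplies OPT, and the value of our fractional solution, by $2^H$. The tree still has $O(4^H)$ vertices.

For the grid, take an instance from Theorem 2.6 with $d=16$ and $H=\lfloor\log_8\sqrt n\rfloor$. Its level-$i$ edges have weight $8^{-i}$. Index the children of each vertex by $\{0,2,4,6\}^2$. Map the vertex with address $(a_1,\dots,a_i)$ to the grid point $\sum_{j\le i}8^{H-j}a_j$, and use the images of the root and of the groups.

Route each level-$i$ edge along a grid path of length at most $12\cdot8^{H-i}$. Add up the capacities and truncate them at 1. The result is feasible for (1) and has value at most $12\cdot8^HH$.

If the addresses of two leaves first differ in position $i$, their grid distance is at least $(2-\frac67)8^{H-i}\ge8^{H-i}$. Their tree distance is at most $3\cdot8^{-i}$. Given a grid solution of weight $W$, list the leaves whose images it contains in the order of an Euler tour. In the tree, join consecutive leaves to each other and the first one to $r$. This gives a tree solution of weight at most $6\cdot8^{-H}W+1$. Hence $W=\Omega(8^HH^3)$, and the ratio is $\Omega(H^2)$. □

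## 3 Matching upper bounds for trees

Fix a tree instance and an optimal solution of (1). For each group $g$, choose a unit flow to $g$ along paths from the root. For $v\ne r$, let $w_v$ be the weight of the edge entering $v$ and $f^g_v$ the flow on it. Put $f^g_r=1$ and $x_v=\max_gf^g_v$, and delete all vertices with $x_v=0$. Then $x$ is nonincreasing down the tree, and $\sum_{v\ne r}w_vx_v\le\mathrm{LP}$.

Two simple facts will be used. First, the cheapest path from $r$ to a group has weight at most LP, by averaging over its flow. Second, the vertices with $x_v\ge1/N$ form a solution, so
$$\mathrm{OPT}\le N\cdot\mathrm{LP}.\tag{5}$$

In Sections 3.1 and 3.2 we assume that every vertex has at most two children, that groups consist of leaves, and that each leaf lies in exactly one group. Adding zero-weight edges before choosing the flows achieves this without changing $N$, $k$, LP or OPT.

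### 3.1 Trees with small groups

We use the rounding of [GKR00] on scaled capacities. For $\lambda\ge1$ let $y_v=\min\{1,\lambda x_v\}$. Keep the edge from $v$ to its child $u$ independently with probability $y_u/y_v$, and let $S$ be the component of the root. Then $\Pr[v\in S]=y_v$, so $\mathbb E\,w(S)\le\lambda\,\mathrm{LP}$.

The analysis charges the loss at each branching of a flow to its entropy. Fix $0<\epsilon\le1$, and for $z\ge1$ define
$$R(z)=\frac1\epsilon+\frac{1+\epsilon}4\log z.$$

**Proposition 3.1.** *Let $0\le\pi\le1$, $\tau=\pi(1-\pi)$ and $R_1,R_2\ge1/\epsilon$. Then*
$$\frac\pi{R_1}+\frac{1-\pi}{R_2}-\frac\tau{R_1R_2}\ge\frac1{\pi R_1+(1-\pi)R_2+(1+\epsilon)\tau}.$$

*Proof.* Put $A=\pi R_1+(1-\pi)R_2$, $A'=\pi R_2+(1-\pi)R_1$ and $\Delta=|R_1-R_2|$. The left side equals $(A'-\tau)/(R_1R_2)>0$, and $R_1R_2=AA'-\tau\Delta^2$. So its reciprocal is
$$A+\tau\,\frac{A-\Delta^2}{A'-\tau}\le A+\tau\,\frac{A'+1/4}{A'-1/4}\le A+(1+\epsilon)\tau.$$
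Here we used $A\le A'+\Delta$, $\Delta-\Delta^2\le\frac14$, $\tau\le\frac14$ and $A'\ge1/\epsilon\ge1$. □

Fix a group $g$ and write $f=f^g$. Let $N_v$ be the number of leaves of $g$ in the subtree of $v$. Let $P_v$ be the probability that $S$ contains one of them.

**Lemma 3.2.** *If $0<\lambda f_v\le1$, then $P_v\ge\lambda f_v/R(N_v)$.*

*Proof.* Note that $y_v\ge\lambda f_v$. We use induction from the leaves. At a leaf, $P_v=y_v$ and $R(1)\ge1$. If only one child of $v$ carries flow $f$, the claim is inherited from that child.

Suppose both children $a,b$ carry flow, and let $\pi=f_a/f_v$. Given $v\in S$, the two branches are independent, so
$$P_v=P_a+P_b-P_aP_b/y_v.$$
This is nondecreasing in $P_a,P_b\in[0,y_v]$. Substitute the inductive bounds, then use $y_v\ge\lambda f_v$ and Proposition 3.1. We get
$$\frac{\lambda f_v}{P_v}\le\frac1\epsilon+\frac{1+\epsilon}4\Big(\pi\log N_a+(1-\pi)\log N_b+4\pi(1-\pi)\Big).$$
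The binary entropy of $\pi$ is at least $4\pi(1-\pi)$. Indeed, for $\pi=(1+t)/2$, one minus the entropy equals $\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le t^2$. By concavity, the large parenthesis is therefore at most
$$\pi\log\frac{N_a}\pi+(1-\pi)\log\frac{N_b}{1-\pi}\le\log(N_a+N_b)=\log N_v.\qquad\square$$

**Theorem 3.3.** *For $k\ge3$, $N\ge\ln k$ and $0<\epsilon\le1$,*
$$\Gamma(\infty,N,k)\le1+\ln k\cdot\Big(\frac1\epsilon+\frac{1+\epsilon}4\log\frac N{\ln k}\Big).$$

*Proof.* Take $\lambda=R(N/\ln k)\ln k\ge\ln k$, and fix a group $g$. If a leaf $z\in g$ has $\lambda f_z\ge1$, then $S$ surely meets $g$.

Otherwise let $U$ be the set of vertices $v$ with $0<\lambda f_v<1$ whose parent carries flow at least $1/\lambda$. Their subtrees are disjoint, and their parents surely lie in $S$. Moreover $\sum_{v\in U}f_v=1$, and $1\le\sum_{v\in U}f_vN_v\le N/\lambda\le N/\ln k$. The function $1/R$ is convex and decreasing, so Lemma 3.2 and Jensen's inequality give
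$$\Pr[S\cap g=\emptyset]=\prod_{v\in U}(1-P_v)\le\exp\Big(-\lambda\sum_{v\in U}\frac{f_v}{R(N_v)}\Big)\le\exp\Big(-\frac\lambda{R(N/\ln k)}\Big)=\frac1k.$$
Connect each missed group by its cheapest path. The expected total weight is at most $(\lambda+1)\mathrm{LP}$. □

### 3.2 An $O(\log^2k)$ bound for arbitrary trees

The proof for HSTs in [HKK+07] discards the levels below depth $\log k$, whose edges are cheap. A general tree has no such levels. We replace depth by a rank that measures how few groups share an edge. The rank may rise and fall along a path, and we control this with labeled copies of the vertices. The labels resemble those of the lookdown construction in population genetics [DK96].

Before the normalization above, duplicate groups so that $k=2^L$. Define
$$F_v=\sum_gf^g_v,\qquad\ell(v)=\lceil\log(kx_v/F_v)\rceil\in\{0,\dots,L\}.$$
We call $\ell(v)$ the *rank* of $v$. The root has rank 0, every leaf has rank $L$, and
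$$x_v\le2^{\ell(v)}F_v/k\le2x_v.\tag{6}$$
One round of rounding is as follows.

1. Form a tree $\widehat T$ with nodes $(v,a)$, where $0\le a<2^{\ell(v)}$. If $v$ is the parent of $u$, the parent of $(u,b)$ is $(v,\,b\bmod2^{\ell(v)})$.
2. For each non-leaf $v$ and each $0\le b<k$, independently choose a child $\xi(v,b)$ of $v$, taking $u$ with probability $F_u/F_v$. The edge of $\widehat T$ entering $(u,b)$ is *open* if $\xi(v,b)=u$.
3. A node is *active* if its path from $(r,0)$ is open. Output the subtree $S$ of vertices that have an active copy.

Each node $(v,a)$ is active with probability $F_v/k$. By (6), $\mathbb E\,w(S)\le2\,\mathrm{LP}$.

**Lemma 3.4.** *The subtree $S$ meets any given group $g$ with probability at least $1/(2L+1)$.*

*Proof.* Let $Z$ count the active nodes $(z,b)$ with $z\in g$. For such $z$ we have $F_z=f^g_z$, so $\mathbb EZ=1$. We show that $\mathbb E[Z(Z-1)]\le2L$. The lemma then follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$.

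For an ancestor $v$ of a leaf $z$, let $j_z(v)$ be the least rank on the path from $v$ to $z$. The copy of $v$ that is an ancestor of $(z,b)$ is $(v,\,b\bmod2^{j_z(v)})$. Call a proper ancestor $v$ a *record* for $z$ if its rank is smaller than all later ranks on this path. Records have distinct ranks below $L$, so $z$ has at most $L$ of them.

Consider distinct nodes $(z,b)$ and $(z',b')$ with $z,z'\in g$. Let $(v,a)$ be their lowest common ancestor in $\widehat T$, and let their paths continue to $(u,e)$ and $(u',e')$.

If $e=e'$, then $u\ne u'$ and the two nodes cannot both be active. Suppose $e\ne e'$. Each variable $\xi(\cdot,\cdot)$ affects only edges leaving a single node of $\widehat T$, so the two paths use disjoint sets of variables below $(v,a)$. Both nodes are therefore active with probability
$$\frac{F_z}{F_v}\cdot\frac{F_{z'}}k.$$
At least one of $e,e'$ differs from $a$. If $e\ne a$, then $j_z(v)<j_z(u)$. In that case $v$ is a record for $z$, and $a=b\bmod2^{\ell(v)}$.

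Let $\phi(v,a)$ be the sum of $F_{z'}/k$ over all descendants $(z',b')$ of $(v,a)$ with $z'\in g$. Then $\sum_a\phi(v,a)=f^g_v$. By symmetry between the two nodes,
$$\mathbb E[Z(Z-1)]\le2\sum_{z\in g}\ \sum_{v\text{ record for }z}\frac{F_z}{F_v}\sum_{b=0}^{k-1}\phi(v,\,b\bmod2^{\ell(v)}).$$
The innermost sum is $k2^{-\ell(v)}f^g_v$, which is at most $F_v$ by (6). So the right side is at most $2L\sum_{z\in g}F_z=2L$. □

Run $\lceil(2L+1)\ln k\rceil$ independent rounds. Each group is then missed with probability at most $1/k$, and we connect the missed groups by cheapest paths. The expected weight is at most $(2\lceil(2L+1)\ln k\rceil+1)\mathrm{LP}$. This proves:

**Theorem 3.5.** *On every tree with $k\ge2$ groups, the integrality ratio of (1) is $O(\log^2k)$.*

### 3.3 The exact constant for $c$-HSTs

Here the rounding sends tokens down the tree. On most levels each token has exactly $c$ offspring, which causes less variance than independent rounding. To make this possible, we redistribute the capacities inside blocks of consecutive levels. The tool is the optimality condition for a proportionally fair flow (cf. [Kel97]).

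**Proposition 3.6.** *Let $Q$ be a rooted tree with vertex weights $a_v>0$ of total $A$. There is a flow of value $A$ from its root to its leaves, carrying $\nu_v>0$ through each vertex $v$, such that $\sum_{v\in P}a_v/\nu_v\le1$ for every root-to-leaf path $P$.*

*Proof.* Choose a flow of value $A$ that maximizes $\sum_va_v\ln\nu_v$. All its values are positive. The derivative of the objective toward the flow that sends all of $A$ along $P$ is $A\sum_{v\in P}a_v/\nu_v-A$. By optimality this is at most zero. □

**Theorem 3.7.** *For every fixed integer $c\ge2$, $\Gamma_c(k)\le\big(\frac{c-1}{8c\ln c}+o(1)\big)\ln^2k$.*

*Proof.* Scale the weights so that level $i$ has weight $c^{-i}$. Then $\mathrm{LP}\ge1/c$. Fix an integer $b\ge2$, and put
$$\kappa=\frac{c-1}{2c}\in\Big[\frac14,\frac12\Big),\qquad\kappa'=\Big(1+\frac1b\Big)\kappa,\qquad\lambda=\frac{\kappa'\ln^2k}{4\ln c}.$$

*Redistributing the capacities.* Choose a residue class modulo $b$ whose levels contribute at most $\mathrm{LP}/b$ to $\sum_{v\ne r}w_vx_v$. Call the non-root vertices on those levels *marked*. Let $a_v=2w_vx_v$ for marked $v$, and $a_v=w_vx_v$ for the other $v\ne r$.

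Deleting the root and the edges from marked vertices to their children leaves subtrees that we call *clusters*. Each spans at most $b$ levels. Apply Proposition 3.6 to every cluster, and define
$$y_v=\frac{\lambda\nu_v}{b\,w_v},\qquad\delta_v=\frac{b\,a_v}{\nu_v}\qquad(v\ne r),$$
and $y_r=1$. These numbers have the following properties.

* We have $\sum_{v\ne r}w_vy_v\le\lambda\sum_{v\ne r}a_v\le(1+1/b)\lambda\,\mathrm{LP}$, because each level of a cluster carries at most the value of its flow.
* If $v\ne r$ is unmarked and is not a leaf, the values $y_u$ of its children sum to $cy_v$.
* Along any downward path in a cluster, the $\delta_v$ sum to at most $b$.
* The ratio $\lambda x_v/y_v$ equals $\delta_v$ if $v$ is unmarked, and $\delta_v/2$ if $v$ is marked.

*The rounding.* Start with one token at $r$. A token at $r$ or at a marked vertex $v$ sends to each child $u$ a Poisson number of tokens with mean $y_u/y_v$. A token at any other non-leaf $v$ sends out exactly $c$ tokens, each going to child $u$ with probability $y_u/(cy_v)$. All these choices are independent.

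The expected number of tokens at $v$ is $y_v$. Hence the subtree $S$ of visited vertices has expected weight at most $(1+1/b)\lambda\,\mathrm{LP}$.

*The probability of reaching a level.* Fix a group with flow $f$, and a level $h\ge1$. The *targets* are the level-$h$ vertices with $f_v>0$. For $v$ on levels $1,\dots,h$, let $P_v$ now denote the probability that a given token at $v$, or one of its descendants, lies on a target. Define $R_v=b^2$ on level $h$. On levels $1,\dots,h-1$ define $R_v=\kappa'\delta_v+\max_uR_u$, where $u$ ranges over the children of $v$. We claim that
$$y_vP_v\ge\lambda f_v/R_v.\tag{7}$$

On level $h$ this follows from $y_v\ge\lambda x_v/b$. For a higher vertex $v$, let $R'=\max_uR_u\ge b^2$. By induction,
$$s:=\sum_u\frac{y_uP_u}{y_v}\ \ge\ s_0:=\frac{\lambda f_v}{y_vR'}.$$
If $v$ is unmarked, then $s\le c$ and $P_v=1-(1-s/c)^c\ge s_0(1-\kappa s_0)$, by monotonicity and inclusion–exclusion. If $v$ is marked, then $P_v=1-e^{-s}\ge s_0(1-s_0/2)$. Put $\zeta=\kappa\delta_v/R'$. By the fourth property and $\kappa\ge\frac14$, both cases give $P_v\ge s_0(1-\zeta)$. Since $\zeta\le1/(2b)$, we have $1-\zeta\ge1/(1+(1+1/b)\zeta)=R'/R_v$. This proves (7).

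A downward path within levels $1,\dots,h$ meets at most $h/b+2$ clusters. So every child $u$ of the root has
$$R_u\le b^2+\kappa'(h+2b)\le\kappa'(h+h_0),\qquad\text{where }h_0=6b^2.$$
The root uses Poisson offspring, so by (7) the probability that $S$ contains no target is
$$\exp\Big(-\sum_uy_uP_u\Big)\le\exp\Big(-\frac{\ln^2k}{4(h+h_0)\ln c}\Big)\le\frac{c^{h+h_0}}k.\tag{8}$$
The last step is the inequality $X+\ln^2k/(4X)\ge\ln k$ with $X=(h+h_0)\ln c$.

*Completing the solution.* For each group, take a deepest vertex of $S$ that carries its flow, and add a downward path from there to the group. This path uses a level-$h$ edge only if $S$ contains no level-$h$ target of the group. By (8), the expected weight added for all groups is at most
$$\sum_{h\ge1}\min\{c^{h_0},kc^{-h}\}=O_{b,c}(\log k).$$
Since $\mathrm{LP}\ge1/c$, we conclude that
$$\Gamma_c(k)\le\Big(1+\frac1b\Big)^2\,\frac{c-1}{8c\ln c}\,\ln^2k+O_{b,c}(\log k).$$
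Let $k\to\infty$, and then $b\to\infty$. □

### 3.4 Combining the bounds

**Theorem 3.8.** *The worst-case integrality ratio of the relaxation (1) on trees satisfies the following.*

1. *For all $n,N,k\ge2$ and $m=\min\{n,N,k\}$,*
$$\Gamma(n,N,k)=\Theta\big(\log k\cdot\log(1+m/\log k)\big).$$
2. *If $k\to\infty$, $N=k^{o(1)}$ and $N/\log k\to\infty$, then*
$$\Gamma(\infty,N,k)=\big(\tfrac14+o(1)\big)\ln k\cdot\log(N/\ln k).$$
3. *For $c$-HSTs whose groups consist of leaves, with $c\ge2$ a fixed integer and $k\to\infty$,*
$$\Gamma_c(k)=\Big(\frac{c-1}{8c\ln c}+o(1)\Big)\ln^2k.$$

*Proof.* The lower bounds are Theorems 2.9, 2.8 and 2.7, respectively.

For the upper bound in part 1, use Theorem 3.5 if $m=k$. Otherwise $k\ge3$ and all groups have size at most $m$. Then use (5) if $m\le\ln k$, and Theorem 3.3 with $\epsilon=1$ if $m>\ln k$.

For part 2, use Theorem 3.3 with $\epsilon=(\log(N/\ln k))^{-1/2}$. For part 3, use Theorem 3.7. □

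## 4 Discussion

The quasi-polynomial algorithm of [CEK06] beats log squared by a $\log\log$ factor, and [HKK+07] asked whether this indicates slack in the $O(\log N\log k)$ bound for the relaxation on trees. Theorem 2.6 shows that it does not. On Feige's instance the integrality ratio is asymptotically larger than the guarantee of that algorithm.

The leading constant remains open in several cases. These include arbitrary trees with unrestricted group size, groups of size $k^\gamma$ for a fixed $\gamma>0$, and $c$-HSTs with non-integer $c$. For the grid we have proved only a lower bound, and we do not know whether $\log^2n$ is the right order for polynomially many groups.
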